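# A Short Proof of the Equivalence of Monotonicity and Accretivity on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, López, Martín-Márquez and Li studied set-valued vector fields with closed convex domain on a finite-dimensional Hadamard manifold. They proved that (strong) monotonicity is equivalent to (strong) accretivity, that $m$-accretivity implies maximal monotonicity, and that the last implication can be reversed when the domain is the whole manifold. These assertions are derived here from one elementary inequality and Brouwer's fixed point theorem. The proof also gives the reverse implication for every closed convex domain. An example shows that this implication can fail if the domain is unrestricted.

**Keywords** Hadamard manifold · Maximal monotone vector field · Accretive vector field · Minty's theorem · Fixed point

## 1 Introduction

A set-valued operator $A$ on a Hilbert space is *monotone* if
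$$\langle u-v,x-y\rangle\ge 0\quad\text{whenever } u\in A(x),\ v\in A(y),$$
and *accretive* if
$$\|x-y\|\le\|(x+ru)-(y+rv)\|\quad\text{whenever } u\in A(x),\ v\in A(y),\ r\ge0.$$
Expanding the square shows that these conditions agree. A deeper fact, due to Minty [1], is that a monotone operator $A$ is maximal exactly when $I+A$ is onto.

Monotone vector fields on manifolds were developed in [2–4], among other works. Wang, López, Martín-Márquez and Li [5] introduced accretive vector fields. Their main result [5, Theorem 4.6] carries both facts over to Hadamard manifolds, with surjectivity obtained for fields that are defined everywhere. For the first fact, their proof uses the first variation of arc length, the joint convexity of the distance, and a passage from local to global monotonicity. For surjectivity, it uses that $x\mapsto A(x)-\exp_x^{-1}z$ is maximal and strongly monotone, and then invokes the existence theorem for singularities of such fields [4, Theorem 4.3].

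Parts of this result have since been treated in CAT(0) spaces. Chaipunya, Kohsaka and Kumam [6, Propositions 3.5 and 4.3] used the cosine and four-point inequalities to show that surjectivity implies maximality and that resolvents are nonexpansive. Chaipunya [7, Theorem 4.10] deduced surjectivity from a KKM lemma for everywhere defined maximal monotone fields on proper spaces with flat tangent cones. That argument assumes that all half-spaces $\{y:\langle w,\exp_x^{-1}y\rangle>0\}$ are convex, which need not hold in a Hadamard manifold.

Our aim is a short proof of the whole of [5, Theorem 4.6]. It rests on two observations. First, inequality (4) below, a direct consequence of the nonexpansiveness of $\exp_x^{-1}$, supplies all the estimates needed, and even the first variation formula. Second, the partition of unity argument for the Debrunner–Flor lemma [8], as presented in [9, Lemma 1.7], can be run with averages taken in the tangent space at the variable point. Surjectivity then follows from Brouwer's theorem for one single-valued map. No sum rule, existence theorem for singularities, or regularity property of maximal monotone fields is needed. The proof also removes the hypothesis that the closed convex domain is the whole manifold.

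Section 2 states the two textbook results that we use. Section 3 contains the basic inequality, and Sect. 4 the proof of the theorem and a counterexample for unrestricted domains. In Sect. 5 the existence theorem of [4] is recovered as a corollary.

## 2 Preliminaries

Throughout, $M$ is a *Hadamard manifold*, that is, a finite-dimensional, complete, simply connected Riemannian manifold with nonpositive sectional curvature. Its distance is denoted by $d$. We need the Cartan–Hadamard theorem together with the usual comparison inequality; see [10, Chap. V, Sect. 4].

**Proposition 2.1** *For each $x\in M$, the map $\exp_x:T_xM\to M$ is a diffeomorphism. The vector $\log_xy:=\exp_x^{-1}y$ depends smoothly on $(x,y)$ and has norm $d(x,y)$. Moreover,*
$$\|\log_xp-\log_xq\|\le d(p,q)\quad\text{for all } x,p,q\in M.\tag{1}$$

In particular, $d$ is smooth off the diagonal, and $\gamma(t)=\exp_x(t\log_xy)$ is the only geodesic $\gamma:[0,1]\to M$ from $x$ to $y$. A set is *convex* if it contains the geodesic joining any two of its points.

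Closed balls of $M$ are homeomorphic, through $\exp$, to closed Euclidean balls. Applying Brouwer's theorem to a ball that contains the range gives the following statement.

**Proposition 2.2** *Every continuous map $T:M\to M$ with bounded range has a fixed point.*

## 3 Monotone Vector Fields on Hadamard Manifolds

A *set-valued vector field* $A$ assigns to each $x\in M$ a set $A(x)\subseteq T_xM$. Its domain is $D(A):=\{x:A(x)\ne\emptyset\}$ and its graph is $G(A):=\{(x,u):u\in A(x)\}$. As in [5], $\mathcal X(M)$ denotes the class of fields whose domain is nonempty, closed and convex.

For $u\in T_xM$ and $v\in T_yM$, put
$$[u,v]:=-\langle u,\log_xy\rangle-\langle v,\log_yx\rangle.\tag{2}$$
In Euclidean space this is $\langle u-v,x-y\rangle$.

**Definition 3.1** Let $\alpha\ge0$. A set-valued vector field $A$ is called

(a) *$\alpha$-strongly monotone* (*monotone* when $\alpha=0$) if
$$[u,v]\ge\alpha\,d^2(x,y)\quad\text{for all }(x,u),(y,v)\in G(A);\tag{3}$$

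(b) *maximal monotone* if it is monotone and, for each $x\in M$, every $u\in T_xM$ satisfying $[u,v]\ge0$ for all $(y,v)\in G(A)$ belongs to $A(x)$.

*Remark 3.2* The geodesic from $x$ to $y$ has $\gamma'(0)=\log_xy$ and $\gamma'(1)=-\log_yx$, so (a) agrees with [5, Definition 3.1] for $A\in\mathcal X(M)$. Condition (b) is the usual maximality of the graph. It is the form of maximality used in the proof of [5, Theorem 4.6]; see formula (26) there.

All the estimates below come from the next lemma.

**Lemma 3.3** *Let $x,y\in M$, $u\in T_xM$ and $v\in T_yM$. Then*
$$d^2(x,y)+[u,v]\le d(x,y)\,d(\exp_xu,\exp_yv).\tag{4}$$
*Consequently, if $x\ne y$, then*
$$[u,v]=d(x,y)\,\frac{d}{ds}\Big|_{s=0}d(\exp_xsu,\exp_ysv).\tag{5}$$

*Proof* Let $p=\exp_xu$ and $q=\exp_yv$. Squaring (1), with base points $x$ and $y$ respectively, gives
$$d^2(x,y)+d^2(x,q)-2\langle\log_xq,\log_xy\rangle\le d^2(y,q),$$
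$$d^2(x,y)+d^2(y,q)-2\langle v,\log_yx\rangle\le d^2(x,q).$$
Adding these, we get $d^2(x,y)\le\langle\log_xq,\log_xy\rangle+\langle v,\log_yx\rangle$. Since $u=\log_xp$, it follows from (2) and (1) that
$$d^2(x,y)+[u,v]\le\langle\log_xq-\log_xp,\log_xy\rangle\le d(p,q)\,d(x,y).$$
This is (4). Applied to $su$ and $sv$ for all real $s$, it shows that
$$s\mapsto d(x,y)\,d(\exp_xsu,\exp_ysv)-s[u,v]$$
attains its minimum over $\mathbb R$ at $s=0$. If $x\neq y$, this function is differentiable at $0$, so its derivative vanishes there. This is (5). □

*Remark 3.4* The statement of Lemma 3.3 is known. In [5, Lemmas 3.6 and 4.5], formula (5) is computed by a variation of geodesics, and (4) then follows from the convexity of the distance. Proving (4) first makes both tools unnecessary. Adding two cosine inequalities is also a familiar step; compare [6]. Their sum expresses the strong monotonicity of $x\mapsto-\log_xq$, established in [11].

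## 4 Accretive Vector Fields on Hadamard Manifolds

The following notions come from [5, Definition 4.1].

**Definition 4.1** Let $\alpha\ge0$. A set-valued vector field $A$ is called

(a) *$\alpha$-strongly accretive* (*accretive* when $\alpha=0$) if, for all $(x,u),(y,v)\in G(A)$,
$$(1+\alpha r)\,d(x,y)\le d(\exp_xru,\exp_yrv)\quad\text{for every } r\ge0;\tag{6}$$

(b) *$m$-accretive* if it is accretive and every point of $M$ equals $\exp_xu$ for some $(x,u)\in G(A)$.

The next lemma is the well-known fact that a closed convex set contains the centers of mass of its points (cf. [12]). It is needed only when $D(A)\neq M$, so a reader interested only in the statement of [5] may skip it.

**Lemma 4.2** *Let $D\subseteq M$ be closed and convex, let $y_0,\dots,y_k\in D$, and let $\lambda_0,\dots,\lambda_k\ge0$ have sum $1$. If $x\in M$ satisfies $\sum_i\lambda_i\log_xy_i=0$, then $x\in D$.*

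*Proof* Suppose that $x\notin D$, and let $p$ be a point of $D$ nearest to $x$. The geodesic from $p$ to $y_i$ lies in $D$. Hence (5), applied to $0\in T_xM$ and $\log_py_i$, gives $\langle\log_py_i,\log_px\rangle\le0$. Now (4), applied to $\log_xy_i$ and $\log_py_i$, gives
$$d^2(x,p)\le\langle\log_xy_i,\log_xp\rangle+\langle\log_py_i,\log_px\rangle\le\langle\log_xy_i,\log_xp\rangle.$$
Averaging with the weights $\lambda_i$ yields $d^2(x,p)\le0$, a contradiction. □

We now prove [5, Theorem 4.6], without the hypothesis $D(A)=M$ imposed there on the "if" part of (ii).

**Theorem 4.3** *Let $M$ be a Hadamard manifold, $A\in\mathcal X(M)$ and $\alpha\ge0$.*

(i) *$A$ is $\alpha$-strongly accretive if and only if it is $\alpha$-strongly monotone. In particular, $A$ is accretive if and only if it is monotone.*

(ii) *$A$ is $m$-accretive if and only if it is maximal monotone.*

*Proof* (i) Fix $(x,u),(y,v)\in G(A)$. If $x=y$, both (3) and (6) hold trivially, so let $x\ne y$. If (3) holds, then (4), applied to $ru$ and $rv$ and divided by $d(x,y)$, gives (6). If (6) holds, then the derivative in (5) is at least $\alpha\,d(x,y)$, which gives (3).

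(ii) Let $A$ be $m$-accretive. It is monotone by (i). Let $u\in T_xM$ satisfy $[u,v]\ge0$ for all $(y,v)\in G(A)$, and choose $(y,v)\in G(A)$ with $\exp_yv=\exp_xu$. Then (4) forces $x=y$, and so $u=v\in A(x)$ because $\exp_x$ is injective. Thus $A$ is maximal monotone.

Conversely, let $A$ be maximal monotone. It is accretive by (i). Suppose that it is not $m$-accretive, so that some $z\in M$ satisfies $\log_xz\notin A(x)$ for every $x\in M$. By maximality, the open sets
$$U(y,v):=\{x\in M:[\log_xz,v]<0\},\qquad(y,v)\in G(A),$$
cover $M$. Each of them has compact complement, since (4) gives $d(x,y)\le d(z,\exp_yv)$ for $x\notin U(y,v)$. Hence finitely many of them, say $U_i=U(y_i,v_i)$ for $0\le i\le k$, cover $M$.

Let $B$ be an open ball containing $M\setminus U_0$. Take a continuous partition of unity $\lambda_0,\dots,\lambda_k$ subordinate to the cover $U_0,\ U_1\cap B,\dots,U_k\cap B$, and define
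$$T(x):=\exp_x\Big(\sum_{i=0}^k\lambda_i(x)\log_xy_i\Big).$$
The map $T$ is continuous and equals $y_0$ outside $B$, so its range is bounded. By Proposition 2.2 it has a fixed point $x$, that is,
$$\sum_{i=0}^k\lambda_i(x)\log_xy_i=0.\tag{7}$$

Choose $u\in A(x)$. This is trivially possible if $D(A)=M$, and is possible in general by Lemma 4.2. By (2) and (7), the sum $\sum_i\lambda_i(x)[w,v_i]$ does not depend on $w\in T_xM$. Therefore
$$0\le\sum_{i=0}^k\lambda_i(x)\,[u,v_i]=\sum_{i=0}^k\lambda_i(x)\,[\log_xz,v_i]<0.$$
The first inequality holds by monotonicity, and the last because $x\in U_i$ whenever $\lambda_i(x)>0$. This contradiction shows that $A$ is $m$-accretive. □

*Remark 4.4* The scheme of covering, partition of unity and fixed point is that of the linear Debrunner–Flor lemma [8, 9]. The complements of the sets $U(y,v)$, and the comparison with a vector $u\in A(x)$, also appear in the proof of [7, Theorem 4.10]. There $x$ ranges over the convex hull of the points $y_i$, and the convexity of half-spaces produces the contradiction. Here that role is played by (7), which needs no additional geometric hypothesis.

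Some condition on the domain is necessary in Theorem 4.3(ii), as the following example shows.

*Example 4.5* Let $M=\mathbb H^2\times\mathbb R$, where $\mathbb H^2$ is the hyperbolic plane. Take $o\in\mathbb H^2$ and orthonormal vectors $a,b\in T_o\mathbb H^2$. Put
$$x_0=(o,0),\qquad x_1=(\exp_oa,0),\qquad x_2=(\exp_ob,1),$$
and let $z$ be the midpoint of $x_1$ and $x_2$. By symmetry, $\log_{x_0}z=(\kappa(a+b),\tfrac12)$ for some $\kappa>0$. The trigonometry of hyperbolic right triangles and the strict concavity of $\tanh$ on $[0,\infty)$ give
$$\tanh(\sqrt2\,\kappa)=\cos(\pi/4)\tanh1<\tanh(1/\sqrt2),$$
so $\kappa<\frac12$. The vector $w=(-b,1)\in T_{x_0}M$ is orthogonal to $\log_{x_0}x_1=(a,0)$ and to $\log_{x_0}x_2=(b,1)$, while $\langle w,\log_{x_0}z\rangle=\frac12-\kappa>0$.

Thus $\{(x_0,w),(x_1,0),(x_2,0)\}$ is the graph of a monotone field. By Zorn's lemma it extends to a maximal monotone field $A$, with no condition imposed on $D(A)$. Suppose that $z=\exp_xu$ for some $(x,u)\in G(A)$. Then monotonicity and (4) give
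$$d(x,x_i)\le d(z,x_i)=\tfrac12d(x_1,x_2)\quad\text{for } i=1,2.$$
Hence $x=z$ and $u=0$. But then $[u,w]=\kappa-\frac12<0$, contrary to monotonicity. So $A$ is not $m$-accretive.

In particular, the equivalence asked about in [7, Question 1] fails for tangent vector fields with unrestricted domain. The half-space hypothesis of [7] also fails in this manifold: for small $\varepsilon>0$, the open half-space at $x_0$ determined by $\varepsilon(a+b,0)-w$ contains $x_1$ and $x_2$ but not $z$.

## 5 Application to Singularities

A *singularity* of $A$ is a point $x$ with $0\in A(x)$. The case $D(A)=M$ of the next statement is [4, Theorem 4.3], the result on which the surjectivity proof in [5] depends.

**Corollary 5.1** *Let $A\in\mathcal X(M)$ be maximal monotone and $\alpha$-strongly monotone for some $\alpha>0$. Then $A$ has exactly one singularity.*

*Proof* By Theorem 4.3(ii), for each $z\in M$ we can choose a point $J(z)$ with $\log_{J(z)}z\in A(J(z))$. By Theorem 4.3(i) and (6) with $r=1$,
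$$(1+\alpha)\,d(J(z),J(z'))\le d(z,z')\quad\text{for all } z,z'\in M.$$
Banach's contraction principle gives a fixed point of $J$, and this point is a singularity of $A$. Uniqueness follows from (3) with $u=0$ and $v=0$. □
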